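\documentclass{article}
\usepackage[preprint]{neurips_2026}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\OT}{\mathrm{OT}}
\newcommand{\STP}{\mathrm{STP}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\idx}{\mathrm{ind}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Transfer Exponents for Sliced Transport Plans via Interlaced and Billiard Slicers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
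\maketitle

\begin{abstract}
A sliced transport plan matches two distributions by sorting them along a scalar function, the slicer. Liu et al.\ showed that optimized slicers are stable under small distribution shifts, but gave no optimal rate. We determine how well the best possible slicer transfers. Fix $d\ge2$, and let the uniform measure on $[0,1]^d$ be matched to an unknown measure within $p$-Wasserstein distance $\tau$ of it. Among all injective Borel slicers, chosen with knowledge of $\tau$, the smallest worst-case error has order $\tau^{(d+p-2)/(d^2+dp-d-1)}$. An interlaced scan attains this rate, and Hilbert sorting does not. For the quadratic cost, randomizing the slicer improves the exponent from $d/(d^2+d-1)$ to $2/(d+2)$. This rate is attained by sorting along a random billiard trajectory. It is optimal for $d\ge3$, and optimal up to a factor $\log^{1/4}(1/\tau)$ for $d=2$. The same bounds hold on fine finite grids, where they limit every Laplace-smoothed slicer. Their squares give the minimax excess quadratic cost for regular source--target pairs with disjoint supports.
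\end{abstract}

\section{Introduction}

Sliced transport plans replace an optimal transport (OT) problem by a sort. A scalar function orders the source and the target, and mass of equal rank is matched \cite{rowland,mahey,est,tanguy}. With a nonlinear function the plan can be very accurate \cite{chapel}, and recent work characterizes slicers that are exact for a given pair of measures under the distance cost \cite{sandwich}. Finding a good slicer requires optimization, however, so much of the computational benefit depends on using it more than once.

Liu, Akbari, Diaz Martin, NaderiAlizadeh and Kolouri \cite{source} began the theory of such reuse. They smooth the min-Sliced Transport Plan (min-STP) objective by a random Laplace perturbation of the slicer, and deduce from Berge's theorem that its minimizers are stable under small Wasserstein shifts. That result is qualitative. Their quantitative estimate \cite[Appendix A.1]{source} has an additive error term and a constant that depends on the size of the sample space.

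However, these results do not say how accurate a reused slicer can be. For the Hilbert order \cite{bernton}, convergence rates are known under i.i.d.\ sampling \cite{hcp}, and the loss of accuracy of recursive orders between nearby distributions has been studied as the ``last-mile'' problem \cite{srrm}. These works concern particular orders. Lower bounds for all orders of a grid are known for the universal traveling salesman problem \cite{hkl}, where the objective is the length of a tour. We know of no earlier sharp bound, over all slicers, on the cost of transfer under Wasserstein shifts.

In this work, we let the slicer be arbitrary, fix it before the shift is revealed, and evaluate the plan that it produces afterwards. The lower bounds therefore hold for every training procedure and architecture that outputs a fixed function of a single point. The optimal deterministic slicer turns out not to be the Hilbert curve. Moreover, randomness, which enters \cite{source} as a smoothing device, can change the exponent itself.

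\noindent{\bf Contributions.} In each fixed dimension $d\ge2$, with the shift radius known in advance, we obtain:
\begin{enumerate}[itemsep=0.2em,topsep=0pt,leftmargin=12pt]
\item The sharp transfer rate of deterministic slicers at the uniform measure, for every $1\le p<\infty$;
\item The sharp transfer rate of random slicers at the uniform measure for $p=2$, up to a logarithmic factor when $d=2$;
\item The corresponding rates on fine grids, and for the excess quadratic cost at regular pairs with disjoint supports.
\end{enumerate}

\section{Preliminaries}

Throughout, $d\ge2$, $1\le p<\infty$, and $\lambda$ is the uniform measure on $\Omega=[0,1]^d$. We write $\OT_p$ for the $p$-Wasserstein distance with the Euclidean norm $|\cdot|$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $p$ unless stated otherwise. We set
\[
\mathcal M:=\{\mu\in\mathcal P(\Omega):\ \tfrac12\lambda\le\mu\le\tfrac32\lambda\}.
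\]

\subsection{Sliced Transportation Plans}

\begin{definition}\textbf{Sliced transportation plan (STP).}
A \emph{slicer} on a compact set $\mathcal X\subset\R^d$ is an injective Borel map $f:\mathcal X\to\R$. For $\mu\in\mathcal P(\mathcal X)$, let $X^f_\mu:(0,1)\to\mathcal X$ be the quantile function of $f_\#\mu$ followed by $f^{-1}$. This map is defined almost everywhere and has law $\mu$. The lifted plan $\gamma_f$ between $\mu$ and $\nu$ is the law of $(X^f_\mu,X^f_\nu)$, and
\[
\STP_p(\mu,\nu;f):=\|X^f_\mu-X^f_\nu\|_{L^p(0,1)}.
\]
\end{definition}

This is the definition of \cite{source}, with the monotone plan used on the line. It satisfies the triangle inequality, and it depends on $f$ only through the order that $f$ induces.

\begin{definition}\textbf{Random slicer.}
A \emph{random slicer} is a jointly Borel family $f_\xi$, indexed by a random element $\xi$ of a standard Borel space, whose members are almost surely slicers. Its objective is
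\[
J(\mu,\nu;f_\xi):=\E_\xi\,\STP_2^2(\mu,\nu;f_\xi).
\]
\end{definition}

On a finite set, $f_\xi(x)=f(x)+\langle\xi,x\rangle$ with Laplace noise $\xi$ of scale $\eta$ is a random slicer. In that case $J$ is the smoothed objective $J_\eta$ of \cite{source} for $p=2$.

\section{Method and Theoretical Results}

\subsection{Transferability of Deterministic Slicers}

We start from the pair $(\lambda,\lambda)$. Every slicer is optimal for this pair, so all of the error below is caused by transfer. Put
\[
\alpha:=\frac{d+p-2}{d^2+dp-d-1},\qquad\text{that is,}\qquad \frac1\alpha=d+\frac{d-1}{d+p-2}.
\]

\begin{theorem}[Deterministic transfer rate]\label{thm:det}
Let $0<\tau\le1/2$.
\begin{enumerate}[itemsep=0pt]
\item For every slicer $f$ on $\Omega$, there is $\mu\in\mathcal M$ with $\OT_p(\mu,\lambda)\le\tau$ and $\STP_p(\mu,\lambda;f)\ge c\tau^\alpha$.
\item There is a slicer $f$, depending on $\tau$, such that $\STP_p(\mu,\lambda;f)\le C\tau^\alpha$ for all $\mu\in\mathcal P(\Omega)$ with $\OT_p(\mu,\lambda)\le\tau$.
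\end{enumerate}
\end{theorem}

By the triangle inequality, the same rate holds when both measures are shifted. The exponent is $1/(d+1)$ for $p=1$ and $d/(d^2+d-1)$ for $p=2$.

\begin{proof}[Proof sketch]
An error of size $h$ leaves room for a uniform shift of the ranks by at most $\delta\asymp h^d$. For the lower bound, we show that a slicer which tolerates a shift of $\delta$ must follow a short curve. Random segments avoid short pieces of this curve, which lets us produce a shift of $2\delta$ at transport cost $O(h^{1/\alpha})$. If this cost were below $\tau$, we could double the shift indefinitely. For the upper bound, we cut the cube into slabs of width $h$ and traverse each slab in many interlaced passes. Points in thin layers along cell boundaries are moved to intermediate passes, which removes all large jumps in rank. Appendix~\ref{app:det} has the full proof.
\end{proof}

\begin{proposition}[Hilbert sorting is suboptimal]\label{prop:hilbert}
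Let $f$ order $\Omega$ along the standard Hilbert curve, and let $0<\tau\le1/2$. There is $\mu\in\mathcal M$ with $\OT_p(\mu,\lambda)\le\tau$ and $\STP_p(\mu,\lambda;f)\gtrsim\tau^{p/(d(p+1))}$.
\end{proposition}

Since $d/p>(d-1)/(d+p-2)$, this exponent is strictly smaller than $\alpha$.

\subsection{Transferability of Random Slicers}

We now take $p=2$. The shift may depend on the law of $f_\xi$, but not on $\xi$. Define
\[
r_d(\tau):=\tau^{2/(d+2)}\quad(d\ge3),\qquad r_2(\tau):=\tau^{1/2}\log^{-1/4}(1/\tau).
\]

\begin{theorem}[Randomized transfer rate]\label{thm:rand}
Let $0<\tau\le1/2$.
\begin{enumerate}[itemsep=0pt]
\item For every random slicer on $\Omega$, there is $\mu\in\mathcal M$ with $\OT_2(\mu,\lambda)\le\tau$ and $J(\mu,\lambda;f_\xi)^{1/2}\ge c\,r_d(\tau)$.
\item There is a random slicer, depending on $\tau$, such that $J(\mu,\lambda;f_\xi)^{1/2}\le C\tau^{2/(d+2)}$ for all $\mu\in\mathcal P(\Omega)$ with $\OT_2(\mu,\lambda)\le\tau$.
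\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The lower bound perturbs the density by independent signs on cells of side $h$. An inequality valid for every order shows that the resulting rank shift often carries a point beyond its neighboring cells. For the upper bound, each point is assigned a time at which a periodic billiard trajectory, with random direction and length of order at most $h^{1-d}$, passes near it. The displaced mass then contributes to the rank shift with random phases, and these largely cancel. Appendix~\ref{app:rand} has the full proof.
\end{proof}

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
Slicer & Exponent & $d=2$ & $d=3$ & $d\to\infty$\\
\midrule
Hilbert order & at most $2/(3d)$ & $\le1/3$ & $\le2/9$ & $\le 2/(3d)$\\
Best deterministic & $d/(d^2+d-1)$ & $2/5$ & $3/11$ & $\sim1/d$\\
Best random & $2/(d+2)$ & $1/2$ & $2/5$ & $\sim2/d$\\
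\bottomrule
\end{tabular}
\caption{Transfer exponents at the uniform measure for $p=2$. Larger is better.}
\end{table}

\subsection{Finite Sample Spaces}

The theory of \cite{source} concerns Lipschitz slicers on discrete spaces. On a finite set, every order is induced by a bounded Lipschitz slicer, after rescaling. Let $\mathcal X_m$ be the set of centers of the $m^d$ grid cubes of side $1/m$, and let $\lambda_m$ be its uniform measure.

\begin{corollary}\label{cor:grid}
There is $\tau_0=\tau_0(d,p)>0$ such that, for $4\sqrt d/m\le\tau\le\tau_0$, Theorems~\ref{thm:det} and~\ref{thm:rand} hold with $(\mathcal X_m,\lambda_m)$ in place of $(\Omega,\lambda)$, also in the definition of $\mathcal M$.
\end{corollary}

In particular, take $p=2$ and $\tau$ in this range. For every $f$ and every noise scale $\eta$, some $\mu$ within distance $\tau$ of $\lambda_m$ has $J_\eta(\mu,\lambda_m;f)\gtrsim r_d(\tau)^2$, although $J_\eta(\lambda_m,\lambda_m;f)=0$. For $d\ge3$ and large $m$, the Lipschitz constant of $\mu\mapsto J_\eta(\mu,\lambda_m;f)$ with respect to $\OT_2$ is therefore at least $c\,m^{(d-2)/(d+2)}$. No choice of slicer or noise level gives a Lipschitz estimate independent of the size of the sample space.

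\subsection{Transfer between Regular Pairs}

\begin{assumption}\label{asmp}
Let $\Psi:\Omega\to\R^d$ be a bi-Lipschitz embedding. Let $T=\nabla\varphi$, where $\varphi\in C^2(\R^d)$ and $aI\preceq\nabla^2\varphi\preceq bI$ with $a>0$. The reference pair is $\mu_1=\Psi_\#\lambda$ and $\nu_1=T_\#\mu_1$. Its supports $A=\Psi(\Omega)$ and $A'=T(A)$ are disjoint.
\end{assumption}

For a deterministic or random slicer on $A\cup A'$, define the transfer regret
\[
\Reg(\tau;f_\xi):=\sup\big\{J(\mu_2,\nu_2;f_\xi)-\OT_2^2(\mu_2,\nu_2)\big\}.
\]
The supremum is over $\mu_2\in\mathcal P(A)$ and $\nu_2\in\mathcal P(A')$ with $\OT_2(\mu_1,\mu_2)+\OT_2(\nu_1,\nu_2)\le\tau$.

\begin{theorem}[Minimax transfer regret]\label{thm:reg}
Under Assumption~\ref{asmp}, for all sufficiently small $\tau$, and with constants depending on $d,\Psi,a,b$,
\[
\inf_{f\ \mathrm{deterministic}}\Reg(\tau;f)\asymp\tau^{\frac{2d}{d^2+d-1}},\qquad
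r_d(\tau)^2\lesssim\inf_{f_\xi\ \mathrm{random}}\Reg(\tau;f_\xi)\lesssim\tau^{\frac4{d+2}}.
\]
Both upper bounds are attained by slicers that are exactly optimal for $(\mu_1,\nu_1)$.
\end{theorem}

Corollary~\ref{cor:grid} and Theorem~\ref{thm:reg} are proved in Appendix~\ref{app:cons}.

\section{Conclusion}

We determined the best transfer exponents of sliced transport plans at the uniform measure and, for the quadratic cost, at regular pairs with disjoint supports. Both the deterministic and the random exponent have order $1/d$. For $p=2$ their ratio tends to two, so randomization gives a polynomial gain.

Several questions remain open. Our random bounds differ by a factor $\log^{1/4}(1/\tau)$ in the plane, and they cover only $p=2$. Both constructions are tuned to $\tau$, and we do not know whether one slicer can be optimal at all radii. Finally, we do not claim that Laplace perturbations attain the random rate.

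\begin{thebibliography}{99}\small
\bibitem{bernton} E.~Bernton, P.~E. Jacob, M.~Gerber, and C.~P. Robert. Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. B}, 81, 2019.
\bibitem{chapel} L.~Chapel, R.~Tavenard, and S.~Vaiter. Differentiable generalized sliced Wasserstein plans. \emph{NeurIPS}, 2025.
\bibitem{devore} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{sandwich} R.~D\'iaz Mart\'in, X.~Liu, M.~Thorpe, and S.~Kolouri. Sandwich slice: Optimal transport potentials are optimal generalized slicers. arXiv:2609.05700, 2026.
\bibitem{gigli} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54, 2011.
\bibitem{hkl} M.~T. Hajiaghayi, R.~Kleinberg, and T.~Leighton. Improved lower and upper bounds for universal TSP in planar metrics. \emph{SODA}, 2006.
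\bibitem{hajlasz} P.~Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.}, 5, 1996.
\bibitem{hcp} T.~Li, C.~Meng, H.~Xu, and J.~Yu. Hilbert curve projection distance for distribution comparison. arXiv:2205.15059, 2022.
\bibitem{source} X.~Liu, E.~Akbari, R.~Diaz Martin, N.~NaderiAlizadeh, and S.~Kolouri. Efficient transferable optimal transport via min-sliced transport plans. arXiv:2511.19741, 2025.
\bibitem{est} X.~Liu, R.~Diaz Martin, Y.~Bai, A.~Shahbazi, M.~Thorpe, A.~Aldroubi, and S.~Kolouri. Expected sliced transport plans. \emph{ICLR}, 2025.
\bibitem{mahey} G.~Mahey, L.~Chapel, G.~Gasso, C.~Bonet, and N.~Courty. Fast optimal transport through sliced generalized Wasserstein geodesics. \emph{NeurIPS}, 2023.
\bibitem{peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: COCV}, 24, 2018.
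\bibitem{rowland} M.~Rowland, J.~Hron, Y.~Tang, K.~Choromanski, T.~Sarlos, and A.~Weller. Orthogonal estimation of Wasserstein distances. \emph{AISTATS}, 2019.
\bibitem{sloan} I.~H. Sloan and S.~Joe. \emph{Lattice Methods for Multiple Integration}. Oxford University Press, 1994.
\bibitem{tanguy} E.~Tanguy, L.~Chapel, and J.~Delon. Sliced optimal transport plans. arXiv:2508.01243, 2025.
\bibitem{yao} A.~C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. \emph{FOCS}, 1977.
\bibitem{srrm} Y.~Zhang, T.~Wang, and J.~Zhang. SRRM: Improving recursive transport surrogates in the small-discrepancy regime. arXiv:2603.18781, 2026.
\end{thebibliography}

\newpage
\appendix

\section{Transferability of Deterministic Slicers}\label{app:det}

It suffices to prove Theorems~\ref{thm:det} and~\ref{thm:rand} and Proposition~\ref{prop:hilbert} for small $\tau$. Indeed, the worst-case error is nondecreasing in $\tau$ and at most $\sqrt d$. Auxiliary notation is local to each subsection.

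\noindent\textbf{1. Rank shifts.}
Given a slicer $f$ on $\Omega$, write $X=X^f_\lambda$ and $F(x)=\lambda\{f\le f(x)\}$. Since $f_\#\lambda$ has no atoms, $F_\#\lambda$ is uniform, and $X$ and $F$ are inverse to each other almost everywhere. For $\mu\in\mathcal M$, define the \emph{rank shift}
\[
D_\mu(u):=\mu\{F\le u\}-u .
\]
It is $\frac12$-Lipschitz. For $t\in[0,1]$, the measure $\lambda+t(\mu-\lambda)\in\mathcal M$ has rank shift $tD_\mu$, and it is no farther from $\lambda$ in $\OT_p$ than $\mu$ is.

\begin{lemma}\label{lem:shift}
For $\mu\in\mathcal M$, we have $\STP_p^p(\mu,\lambda;f)\ge\frac12\int_0^1|X(u)-X(u+D_\mu(u))|^p\dd u$.
\end{lemma}
\begin{proof}
As $\mu$ has no atoms, the lifted plan sends $x$ to $X(\mu\{f\le f(x)\})$. The sets $\{f\le f(x)\}\subset\{F\le F(x)\}$ have equal $\lambda$-measure, and hence equal $\mu$-measure. So $X(u)$ is sent to $X(u+D_\mu(u))$. Now use $\mu\ge\lambda/2$.
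\end{proof}

\noindent\textbf{2. Slicers from index maps.}
Fix a Borel injection $\iota:\Omega\to[0,1)$. Both upper bounds use the following estimate.

\begin{lemma}\label{lem:index}
Let $\idx:\Omega\to\{0,\dots,N\}$ be Borel, and let $c_0,\dots,c_N\in\R^d$ satisfy $|c_{j+1}-c_j|\le\ell$. Then $f=\idx+\iota$ is a slicer, and for every $\mu\in\mathcal P(\Omega)$,
\[
\STP_p(\mu,\lambda;f)\le\|x-c_{\idx(x)}\|_{L^p(\mu)}+\|x-c_{\idx(x)}\|_{L^p(\lambda)}+\ell\,\OT_p(\idx_\#\mu,\idx_\#\lambda).
\]
\end{lemma}
\begin{proof}
The function $\idx\circ X^f_\mu$ is the quantile function of $\idx_\#\mu$, and likewise for $\lambda$. Apply the triangle inequality and $|c_i-c_j|\le\ell|i-j|$.
\end{proof}

\subsection{The lower bound}

Fix $f$ and $\tau$. Let $h$ be the supremum of $\STP_p(\mu,\lambda;f)$ over $\mu\in\mathcal M$ with $\OT_p(\mu,\lambda)\le\tau$. Call $\delta>0$ \emph{attainable} if one such $\mu$ has $D_\mu\ge\delta$ on $I:=[\frac14,\frac34]$. Necessarily $\delta\le1/8$.

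\begin{lemma}[A stable slicer follows a short curve]\label{lem:curve}
Let $\delta$ be attainable. There are a partition of $I$ into consecutive intervals $I_1,\dots,I_N$ and points $m_1,\dots,m_N$ such that, with $m(u):=m_i$ on $I_i$,
\[
\int_I|X(u)-m(u)|^p\dd u\lesssim h^p,\qquad\sum_{i<N}|m_{i+1}-m_i|\lesssim h/\delta .
\]
Moreover, $\delta\lesssim h^d$.
\end{lemma}
\begin{proof}
Let $D\ge\delta$ on $I$ be the rank shift of an admissible measure. Put
\[
a(u):=\int_0^1|X(u)-X(u+tD(u))|\dd t .
\]
Lemma~\ref{lem:shift}, applied to each $tD$, and Jensen's inequality give $\int_Ia^p\le2h^p$.

Take $u,u'\in I$ with $u\le u'\le u+\delta/2$. The intervals $[u,u+D(u)]$ and $[u',u'+D(u')]$ overlap in length at least $D(u)/2$, and $D(u')\le\frac54D(u)$. Averaging the triangle inequality over the overlap gives a pointwise bound of Haj{\l}asz type \cite{hajlasz}:
\begin{equation}\label{eq:haj}
|X(u)-X(u')|\le3\big(a(u)+a(u')\big).
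\end{equation}
Split $I$ into $N=\lceil2/\delta\rceil$ equal intervals, each of length at most $\delta/4$. Choose $u_i\in I_i$ with $a(u_i)$ at most the mean of $a$ on $I_i$, and set $m_i=X(u_i)$. Then $\sum_ia(u_i)^p\lesssim Nh^p$ and $\sum_ia(u_i)\lesssim Nh$, so both displayed estimates follow from \eqref{eq:haj}.

By Markov's inequality, $|X-m|\le Ch$ on a subset of $I$ of measure at least $1/4$. As $X$ has law $\lambda$, the $N$ balls $B(m_i,Ch)$ have total volume at least $1/4$. Hence $Nh^d\gtrsim1$.
\end{proof}

\begin{lemma}[Doubling]\label{lem:double}
There is $h_0=h_0(d,p)\in(0,1]$ with the following property. If $h\le h_0$ and $\delta$ is attainable, then some $\mu\in\mathcal M$ satisfies $D_\mu\ge2\delta$ on $I$ and $\OT_p(\mu,\lambda)\le Ch^{1/\alpha}$.
\end{lemma}
\begin{proof}
Let $c_0\in(0,1)$ be a small constant chosen in Step 2, and put
\[
\rho=c_0h^{(p-1)/(d+p-2)},\qquad \ell=c_0\rho^{2-d}.
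\]

\noindent\textbf{Step 1: Windows.}
Group consecutive intervals $I_i$ greedily into windows $(t_{k-1},t_k]$, with $\frac14=t_0<\dots<t_K=\frac34$, so that the polygonal path through the points $m_i$ of each window has length at most $\ell$. The path of any window but the last, together with the next edge, is longer than $\ell$. Hence $K\lesssim1+h/(\delta\ell)$.

Let $U_k$ be the set of points within distance $\rho$ of some $m_i$ of window $k$. It is covered by at most $1+\ell/\rho$ balls of radius $2\rho$. By Lemma~\ref{lem:curve}, the exceptional set
\[
E:=\{x:\ F(x)\in(\tfrac14,\tfrac34],\ |x-m(F(x))|>\rho\}
\]
satisfies $\lambda(E)\lesssim(h/\rho)^p$.

\noindent\textbf{Step 2: Random segments.}
Let $x,y$ be independent with law $\lambda$. Each point $(1-s)x+sy$, with $s\in[0,1]$ fixed, has density at most $2^d$. If $[x,y]$ meets a ball of radius $2\rho$, then one of $\lceil1/\rho\rceil+1$ equally spaced points of the segment lies in the concentric ball of radius $(2+\sqrt d)\rho$. This has probability $O(\rho^{d-1})$. Choosing $c_0$ small, we obtain for each $k$
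\[
\Prob([x,y]\cap U_k\ne\emptyset)\le C(\rho^{d-1}+\ell\rho^{d-2})\le2Cc_0\le\tfrac1{32}.
\]

\noindent\textbf{Step 3: The perturbation.}
Put $\theta=2^{-d-1}$ and $n=\lfloor\theta/(64\delta)\rfloor$. Since $\delta\lesssim h_0^d$, we have $n\asymp1/\delta$ when $h_0$ is small. Let $z_j=x+\frac jn(y-x)$ for $0\le j\le n$. \emph{Select} a step $j\ge1$ if $F(z_j)<F(z_{j-1})$ and at least one of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item for some $k\in\{0,\dots,K-1\}$, $j$ is the first index with $F(z_j)\le t_k$;
\item $z_j\in E$.
\end{enumerate}
The expected number of selected steps is at most $K+2^dn\lambda(E)$. Define
\[
\nu^+(A)=\frac\theta n\,\E\,\#\{j\text{ selected}:z_j\in A\},\qquad
\nu^-(A)=\frac\theta n\,\E\,\#\{j\text{ selected}:z_{j-1}\in A\}.
\]
These measures have equal mass and are at most $\lambda/2$, so $\mu:=\lambda+\nu^+-\nu^-\in\mathcal M$. Moving mass along the selected steps gives
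\[
\OT_p^p(\mu,\lambda)\lesssim n^{-p-1}\big(K+n\lambda(E)\big)\lesssim\delta^p\big(\delta+h\rho^{d-2}+(h/\rho)^p\big).
\]
The last two terms in the bracket have order $h^{p(d-1)/(d+p-2)}$. This exponent is at most $d-1$, so they dominate $\delta\lesssim h^d$. Therefore $\OT_p^p(\mu,\lambda)\lesssim h^{p/\alpha}$.

\noindent\textbf{Step 4: The new rank shift.}
Fix $u\in(t_{k-1},t_k]$. All selected steps decrease $F$, so
\[
D_\mu(u)=\frac\theta n\,\E\,\#\{j\text{ selected}:F(z_j)\le u<F(z_{j-1})\}.
\]
With probability at least $\frac1{16}-\frac1{32}$, we have $F(x)>\frac34$, $F(y)\le\frac14$, and $[x,y]\cap U_k=\emptyset$. On this event, let $j\ge1$ be the first index with $F(z_j)\le u$. If $F(z_j)\le t_{k-1}$, then (i) holds. Otherwise $F(z_j)$ lies in window $k$ while $z_j\notin U_k$, so (ii) holds. Thus $D_\mu(u)\ge\theta/(32n)\ge2\delta$. The endpoint $u=1/4$ follows by continuity.
\end{proof}

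\begin{proof}[Proof of Theorem~\ref{thm:det}, part 1]
For small $t>0$, the measure $(1+t(1-2F))\lambda$ is admissible and has rank shift $tu(1-u)$. Hence some $\delta>0$ is attainable. If $h\le h_0$ and $Ch^{1/\alpha}\le\tau$, then Lemma~\ref{lem:double} makes $2^j\delta$ attainable for every $j$, which is impossible. So $h\ge\min\{h_0,(\tau/C)^\alpha\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hilbert}]
Among the $2^d$ subcubes of side $1/2$, the first and the last visited by the Hilbert curve share a facet. Up to null sets, their ranks lie below $1/4$ and above $3/4$, respectively. Take the layer of width $w$ along this facet in the last subcube, and reflect half of its mass into the first. The resulting measure is in $\mathcal M$, has rank shift $2^{-d}w$ on $I$, and is within $O(w^{1+1/p})$ of $\lambda$. Thus some $\delta\asymp\tau^{p/(p+1)}$ is attainable, and Lemma~\ref{lem:curve} gives $h\gtrsim\delta^{1/d}$.
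\end{proof}

\subsection{The interlaced slicer}

We prove Theorem~\ref{thm:det}, part 2. For a large integer $q$, set
\[
k=\lceil q^{(p-1)/(d-1)}\rceil,\quad n=kq,\quad h=1/n,\quad\delta=n^{-d},\quad L=nk^{d-2},\quad S=nq^{d-2}.
\]
Then $SL=n^d$, $L\asymp q^p$, and $\delta/q\asymp h^{1/\alpha}$. Consecutive values of $q$ give comparable values of $\delta/q$. It therefore suffices to achieve error $O(h)$ at radius $\tau=\delta/q$.

\noindent\textbf{Step 1: An interlaced order of the grid.}
Let $\zeta:\Z_n\to\{0,\dots,n-1\}$ list the even numbers in increasing order and then the odd numbers in decreasing order. Cyclically consecutive values differ by at most $2$. For $0\le i<n$ and $z=(z_0,\dots,z_{d-2})\in\Z_n^{d-1}$, let $Q(i,z)$ be the grid cube of side $h$ with lower corner $h\,(i,\zeta(z_0),\dots,\zeta(z_{d-2}))$. Points on common faces are assigned to one adjacent cube. Consider the closed loop
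\[
v(t)=\big(t,\lfloor t/k\rfloor,\dots,\lfloor t/k^{d-2}\rfloor\big)\bmod n,\qquad t\in\Z_L .
\]

Every $z\in\Z_n^{d-1}$ can be written uniquely as $v(t)+(0,a)$ with $a\in\{0,\dots,q-1\}^{d-2}$. Indeed, $z_0$ determines $t$ modulo $n$. Suppose that $t$ is known modulo $nk^{j-1}$. Its $k$ lifts modulo $nk^j$ change $\lfloor t/k^j\rfloor$ by each of the $k$ multiples of $q$ in $\Z_n$. Exactly one lift puts $z_j-\lfloor t/k^j\rfloor$ in $\{0,\dots,q-1\}$ modulo $n$.

Enumerate the pairs $(i,a)$ as $(i_s,a_s)$, $0\le s<S$, in back-and-forth order with $i$ varying slowest. Thus $i_s=\lfloor s/q^{d-2}\rfloor$, and consecutive pairs differ by at most one in each coordinate. We call $s$ the \emph{pass}. For $0\le t<L$, let $Q_{sL+t}=Q(i_s,v(t)+(0,a_s))$, and let $c_j$ be the center of $Q_j$. Then
\begin{equation}\label{eq:centers}
|c_{j+1}-c_j|\lesssim h,\qquad |c_{sL+t}-c_{s'L+t}|\lesssim qh\quad\text{if }|s-s'|\le2q^{d-2}.
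\end{equation}

\noindent\textbf{Step 2: Boundary layers.}
For $x\in Q_{sL+t}$, write $s(x)=s$ and $t(x)=t$, and let $r(x)$ be the distance from $x$ to $\partial Q_{sL+t}$. The affine function $\ell(x)=(S-1)x_1$ satisfies $|s(x)-\ell(x)|\le q^{d-2}$. Define
\[
G(x)=\operatorname{median}\Big\{\ell(x)-\frac{r(x)}\delta,\ s(x),\ \ell(x)+\frac{r(x)}\delta\Big\},\qquad
\idx(x)=L\lfloor G(x)\rfloor+t(x).
\]
The value $G(x)$ lies between $\ell(x)$ and $s(x)$, so $0\le\idx<n^d$. Since $G=\ell$ on all faces, $G$ is continuous and $(2/\delta)$-Lipschitz on $\Omega$. Moreover, $G=s$ outside the layer
\[
B:=\{r<w\},\qquad w:=\delta q^{d-2}=h/L .
\]
We use three properties of this index map.
\begin{enumerate}[label=(P\arabic*),itemsep=2pt]
\item We have $|x-c_{\idx(x)}|\lesssim h$ off $B$ and $|x-c_{\idx(x)}|\lesssim qh$ on $B$. Also $\lambda\{\idx=j\}\ge\delta/2$ for all $0\le j<n^d$.
\item For all $x,y$, we have $|\idx(x)-\idx(y)|\le2L(1+|x-y|/\delta)$.
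\item For every $j$ and $\rho>0$, the $\rho$-neighborhood of the boundary of $\{\idx\le j\}$ relative to $\Omega$ has volume at most $C_1\rho$.
\end{enumerate}
Property (P1) follows from \eqref{eq:centers} and $\lambda(Q_j\setminus B)=\delta(1-2/L)^d$. Property (P2) follows from the Lipschitz bound on $G$.

For (P3), write $j=sL+t$. Within each grid cube, the set $\{\idx\le j\}$ equals $\{G<s\}$ or $\{G<s+1\}$. As $|G-\ell|\le q^{d-2}$, its boundary lies in a slab of width $O(h)$ orthogonal to the first axis. This proves (P3) for $\rho\ge h$. The slab meets $O(n^{d-1})$ cubes. On each of them, $G$ is obtained from $O(1)$ affine functions by taking maxima and minima. The boundary within that cube therefore lies in $O(1)$ hyperplanes, including the faces. For $\rho\le h$, the volume is thus $O(n^{d-1}h^{d-1}\rho)=O(\rho)$.

\noindent\textbf{Step 3: Distance to the centers.}
Let $\OT_p(\mu,\lambda)\le\tau$, and let $\gamma$ be an optimal coupling of $x\sim\lambda$ and $y\sim\mu$. Since $w\ge\delta$,
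\[
\mu(B)\le\lambda\{r<2w\}+(\tau/w)^p\lesssim L^{-1}+q^{-p}\lesssim q^{-p}.
\]
By (P1), $\|x-c_{\idx(x)}\|_{L^p(\mu)}\lesssim h$. The same bound holds for $\lambda$.

\noindent\textbf{Step 4: Mass crossing the cuts.}
Let $\Sigma_j$ be the set of pairs $(x,y)$ with exactly one member in $\{\idx\le j\}$, and put $m_j=\gamma(\Sigma_j)$. By (P3), the pairs in $\Sigma_j$ with $|x-y|\le m_j/(2C_1)$ have mass at most $m_j/2$. Considering separately the cases $m_j<2C_1\delta$ and $m_j\ge2C_1\delta$, we get
\[
m_j^p\lesssim\delta^p+\int_{\Sigma_j\cap\{|x-y|\ge\delta\}}|x-y|^{p-1}\dd\gamma .
\]
By (P2), a pair with $|x-y|\ge\delta$ belongs to at most $4L|x-y|/\delta$ of the sets $\Sigma_j$. Hence
\begin{equation}\label{eq:cuts}
\sum_jm_j^p\lesssim\delta^{p-1}+L\tau^p/\delta\lesssim\delta^{p-1}.
\end{equation}

\noindent\textbf{Step 5: The one-dimensional cost.}
Let $Y$ and $Y'$ be the quantile functions of $\idx_\#\lambda$ and $\idx_\#\mu$, evaluated at the same uniform variable $U$. Let $A_j$ be the event that exactly one of $Y,Y'$ is at most $j$. On $A_j$, the variable $U$ lies between $\lambda\{\idx\le j\}$ and $\mu\{\idx\le j\}$, which differ by at most $m_j$. Thus $\Prob(A_j)\le m_j$. Since each index has $\lambda$-mass at least $\delta/2$, we also have $|Y-j|\le1+2m_j/\delta$ on $A_j$. Now
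\[
|Y-Y'|^p\le p\sum_j\mathbf 1_{A_j}(1+|Y-j|)^{p-1}.
\]
Taking expectations and using \eqref{eq:cuts},
\[
\OT_p^p(\idx_\#\mu,\idx_\#\lambda)\lesssim\sum_jm_j(1+m_j/\delta)^{p-1}\lesssim\sum_j(\delta+\delta^{1-p}m_j^p)\lesssim1 .
\]
Lemma~\ref{lem:index} gives $\STP_p(\mu,\lambda;\idx+\iota)\lesssim h$. \qed

\section{Transferability of Random Slicers}\label{app:rand}

\subsection{The lower bound}

Following Yao's principle \cite{yao}, we construct one random perturbation that is bad for every deterministic slicer. Partition $\Omega$ into $M=n^d$ cubes $Q$ of side $1/n$, where $n\ge2$. Fix a slicer, with $X$ and $F$ as in Appendix~\ref{app:det}, and let $Q(u)$ be the cube containing $X(u)$. Define
\[
e_Q(u)=M\lambda(Q\cap\{F\le u\})-u,\qquad\sigma(u)^2=\frac1M\sum_Qe_Q(u)^2 .
\]
The functions $e_Q$ are Lipschitz, sum to zero, and vanish at $0$ and $1$. Almost everywhere,
\begin{equation}\label{eq:deriv}
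e_Q'(u)=M\mathbf 1_{\{Q(u)=Q\}}-1 .
\end{equation}

\begin{lemma}[The current cube has typical discrepancy]\label{lem:typical}
The function $\sigma$ is $\sqrt M$-Lipschitz and positive almost everywhere, and
\[
\int_0^1\frac{|e_{Q(u)}(u)|}{\sigma(u)}\dd u\le2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:deriv}, $M^{-1}\sum_Q(e_Q')^2=M-1$, which gives the Lipschitz bound. At almost every point of $\{\sigma=0\}$, all $e_Q'$ would vanish. This contradicts \eqref{eq:deriv}, so that set is null.

Let $\sigma_\pm^2=M^{-1}\sum_Q(e_Q)_\pm^2$, using positive and negative parts. Both $\sigma_\pm$ are Lipschitz and vanish at the endpoints. Since $\sum_Qe_Q=0$, both are positive wherever $\sigma$ is. Differentiating and applying Cauchy--Schwarz gives, almost everywhere,
\[
(e_{Q(u)}(u))_\pm=\pm\sigma_\pm\sigma_\pm'+\frac1M\sum_Q(e_Q)_\pm\le\sigma_\pm(1\pm\sigma_\pm').
\]
Divide by $\sigma_\pm\le\sigma$, integrate, and add the two inequalities.
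\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}, part 1]
Put $b=2^{16}3^d$, and take $n$ so large that $\sqrt M\ge4b$. Let $\zeta_Q$ be independent uniform signs with average $\bar\zeta$, and let $t$ be independent and uniform on $[0,1]$. Define
\[
\mu_\zeta=\Big(1+\frac b{\sqrt M}\sum_Q(\zeta_Q-\bar\zeta)\mathbf 1_Q\Big)\lambda,\qquad\mu=\lambda+t(\mu_\zeta-\lambda).
\]
Both measures are in $\mathcal M$, and their laws do not depend on the slicer.

\noindent\textbf{Step 1: The perturbation is small.}
Peyre's inequality \cite{peyre} states that $\OT_2(\mu_\zeta,\lambda)\le2\|\mu_\zeta-\lambda\|_{\dot H^{-1}}$, where the norm is dual to $\phi\mapsto\|\nabla\phi\|_{L^2(\lambda)}$. Let $\phi_k$, $k\in\Z_{\ge0}^d$, be the orthonormal cosine basis of $L^2(\Omega)$, and put $w_k=\int\phi_k\dd(\mu_\zeta-\lambda)$. The squared norm equals $\sum_{k\ne0}w_k^2/(\pi|k|)^2$. For $k\ne0$,
\[
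\E w_k^2=\frac{b^2}M\sum_Q\Big(\int_Q\phi_k\Big)^2\le\frac{b^2}{M^2}.
\]
Parseval's identity also gives $\sum_kw_k^2\le4b^2/M$. Splitting the sum at $|k|=n$, we find
\[
\E\,\OT_2^2(\mu_\zeta,\lambda)\lesssim M^{-2}\sum_{0<|k|\le n}|k|^{-2}+M^{-1}n^{-2}.
\]
Let $\tau_n^2=Cn^{-d-2}$ for $d\ge3$, and $\tau_n^2=Cn^{-4}\log n$ for $d=2$. For large enough $C$, Markov's inequality gives $\Prob(\OT_2(\mu,\lambda)>\tau_n)\le1/32$.

\noindent\textbf{Step 2: The rank shift is large.}
The rank shift of $\mu_\zeta$ is $D(u)=bM^{-3/2}\sum_Q\zeta_Qe_Q(u)$. It has mean zero and standard deviation $s(u)=b\sigma(u)/M$, and its fourth moment is at most $3s(u)^4$. Let $U$ be an independent uniform variable. By the Paley--Zygmund and Chebyshev inequalities, the event
\[
\mathcal A=\{s(U)/2\le|D(U)|\le4s(U)\}
\]
has probability at least $\frac3{16}-\frac1{16}=\frac18$.

\noindent\textbf{Step 3: The matched point is often far away.}
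Put $V=U+tD(U)$. Call $v$ \emph{typical} if $|e_{Q(v)}(v)|\le128\sigma(v)$. By Lemma~\ref{lem:typical}, the atypical points have measure at most $1/64$. Given $(\zeta,t)$, the variable $V$ has density at most $2$. It is therefore atypical with probability at most $1/32$.

Now condition on $(U,\zeta)\in\mathcal A$. Then $V$ is uniform on an interval $W$ with endpoint $U$ and length between $s(U)/2$ and $4s(U)$. The Lipschitz bound and $4b\le\sqrt M$ give $\sigma\le2\sigma(U)$ on $W$.

Fix a cube $Q$. For typical $v\in W$ with $Q(v)=Q$, the value $v+e_Q(v)$ lies in a fixed interval of length $|W|+512\sigma(U)$. The map $v\mapsto v+e_Q(v)$ is nondecreasing, with derivative $M$ on $\{Q(v)=Q\}$. These points $v$ therefore have measure at most $(|W|+512\sigma(U))/M$.

If $|X(V)-X(U)|<1/n$, then $Q(V)$ is one of at most $3^d$ cubes determined by $U$. The conditional probability that this happens and $V$ is typical is thus at most
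\[
3^d\Big(\frac1M+\frac{1024}b\Big)\le\frac1{32}.
\]
Altogether, $|X(V)-X(U)|\ge1/n$ with probability at least $\frac18-\frac1{32}-\frac1{32}=\frac1{16}$.

\noindent\textbf{Step 4: Averaging.}
Steps 1 and 3 and Lemma~\ref{lem:shift} show that every slicer $f$ satisfies
\[
\E_\mu\big[\mathbf 1_{\{\OT_2(\mu,\lambda)\le\tau_n\}}\STP_2^2(\mu,\lambda;f)\big]\ge\frac1{64n^2}.
\]
Average this over $f=f_\xi$ and use Fubini's theorem. Some $\mu\in\mathcal M$ within $\tau_n$ of $\lambda$ then has $J(\mu,\lambda;f_\xi)\ge1/(64n^2)$. For small $\tau$, the least $n$ with $\tau_n\le\tau$ satisfies $1/n\asymp r_d(\tau)$.
\end{proof}

\subsection{The billiard slicer}

Let $n\ge2$, $h=1/n$, $\delta=n^{-d}$, and $\tau^2=h^2\delta$. To prove Theorem~\ref{thm:rand}, part 2, it suffices to achieve $J\lesssim h^2$ at this radius. Put
\[
\mathcal K=\{k\in\Z^d:0<|k|_\infty\le2n\},\qquad \psi_k(x)=\prod_i\cos(\pi k_ix_i),\qquad e(t)=e^{2\pi\mathrm it}.
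\]
The first lemma adapts the averaging argument for rank-one lattice rules \cite{sloan}.

\begin{lemma}[A random direction]\label{lem:dir}
There is a random $g\in\Z^d$ such that $|g|\lesssim n^{d-1}$ and, for every $k\in\mathcal K$,
\[
k\cdot g\ne0\ \text{ almost surely},\qquad\E\,(k\cdot g)^{-2}\lesssim\frac1{n^{d-1}|k|}.
\]
\end{lemma}
\begin{proof}
Let $\Lambda=An^{d-1}$ for a large integer $A\ge2$, and first take $g$ uniform on $\{1,\dots,\Lambda\}^d$. Let $k\in\mathcal K$ be primitive, with $q=|k|_\infty=|k_d|$, say. The equation $k\cdot g=j$ requires $\sum_{i<d}k_ig_i\equiv j\pmod q$. By primitivity, exactly $q^{d-2}$ residue vectors solve this congruence. Each has probability at most $(2/q)^{d-1}$, because $q\le\Lambda$. Given $g_1,\dots,g_{d-1}$, at most one value of $g_d$ works. Hence
\[
\Prob(k\cdot g=j)\le\frac{2^{d-1}}{q\Lambda}\qquad(j\in\Z).
\]
Sum this with $j=0$ over primitive $k$. The probability that $k\cdot g=0$ for some $k\in\mathcal K$ is $O(n^{d-1}/\Lambda)$, which is at most $1/2$ for large $A$. Condition on the complementary event. Summing the same bound against $j^{-2}$ proves the moment estimate for primitive $k$. Multiplying $k$ by a positive integer $m$ divides the moment by $m^2$, so the estimate holds for all $k\in\mathcal K$.
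\end{proof}

\begin{lemma}[Fourier coefficients of a shift]\label{lem:fourier}
Let $\mu\in\mathcal P(\Omega)$ satisfy $\OT_2(\mu,\lambda)\le\tau$, and put $\beta_k=\int\psi_k\dd\mu$. Then
\[
\mathcal E:=\sum_{k\in\mathcal K}\frac{\beta_k^2}{|k|}\lesssim n^{-d-1}.
\]
\end{lemma}
\begin{proof}
Since $\beta_k$ is invariant under sign changes of the coordinates of $k$, we may write
\[
\phi(x):=\sum_{k\in\mathcal K}\frac{\beta_k}{|k|}\psi_k(x)=\sum_{k\in\mathcal K}\frac{\beta_k}{|k|}e(k\cdot x/2).
\]
Let $\gamma$ be an optimal coupling of $x\sim\lambda$ and $y\sim\mu$. As $\int\phi\dd\lambda=0$, we have $\mathcal E=\int(\phi(y)-\phi(x))\dd\gamma$.

Pairs with $|x-y|>h$ have mass at most $\tau^2/h^2=n^{-d}$. By Cauchy--Schwarz, $\|\phi\|_\infty\lesssim\mathcal E^{1/2}n^{(d-1)/2}$. These pairs therefore contribute $O(\mathcal E^{1/2}n^{-(d+1)/2})$.

For $|x-y|\le h$, Taylor expansion over multi-indices $\nu$ gives
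\[
|\phi(y)-\phi(x)|\le|x-y|\,H(x),\qquad H:=\sum_{\nu\ne0}\frac{h^{|\nu|-1}}{\nu!}|\partial^\nu\phi| .
\]
Parseval's identity on $[-1,1]^d$ yields
\[
\|\partial^\nu\phi\|_{L^2(\lambda)}\le\pi(2\pi n)^{|\nu|-1}\Big(\sum_{k\in\mathcal K}\beta_k^2\Big)^{1/2}\lesssim(2\pi n)^{|\nu|-1}(n\mathcal E)^{1/2}.
\]
Thus $\|H\|_{L^2(\lambda)}\lesssim(n\mathcal E)^{1/2}$, and these pairs contribute $O(\tau(n\mathcal E)^{1/2})=O(\mathcal E^{1/2}n^{-(d+1)/2})$. Adding the two contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}, part 2]\leavevmode

\noindent\textbf{Step 1: Construction.}
On $\T^d=\R^d/\Z^d$, let $K$ be the probability density proportional to $\prod_i(\sin(\pi nz_i)/\sin(\pi z_i))^4$. This is the product Jackson kernel \cite{devore}. Its Fourier coefficients satisfy $|\widehat K|\le1$ and vanish outside $\mathcal K\cup\{0\}$. Also $\int|z|^2K(z)\dd z\lesssim h^2$, where $|z|$ is the distance to $0$ in $\T^d$.

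Let $P:\T^d\to\Omega$ be the $2$-Lipschitz folding map $P(z)_i=2\operatorname{dist}(z_i,\Z)$. Take $g$ from Lemma~\ref{lem:dir}, and an independent uniform $Z\in\T^d$. The billiard trajectory
\[
m(u)=P(Z+ug),\qquad u\in[0,1],
\]
has Lipschitz constant $O(h/\delta)$. For $x\in\Omega$, define
\begin{align}
\kappa_x(u)&=2^{-d}\sum_{\varepsilon\in\{\pm1\}^d}K(\varepsilon x/2-Z-ug)\notag\\
&=1+\sum_{k\in\mathcal K}\widehat K(k)\,\psi_k(x)\,e(-k\cdot Z)\,e(-u\,k\cdot g),\label{eq:kernel}
\end{align}
where $\varepsilon x$ is the coordinatewise product. Each $k\cdot g$ is a nonzero integer, so $\kappa_x$ is a probability density on $[0,1]$.

Partition $\Omega$ into cubes $R$ of side $h^2$, and draw independent uniform variables $V_R$, independently of $(g,Z)$. For $x\in R$, let $\Phi(x)$ be the $V_R$-quantile of $\kappa_x$. Set
\[
\idx=\lfloor\Phi/\delta\rfloor,\qquad c_j=m(j\delta),\qquad f_\xi=\idx+\iota,\qquad \xi=(g,Z,(V_R)_R).
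\]
Then $|c_{j+1}-c_j|\lesssim h$.

\noindent\textbf{Step 2: Reduction to a rank estimate.}
Given $(g,Z)$, the variable $\Phi(x)$ has density $\kappa_x$. Since $P(\varepsilon x/2)=x$ and $Z$ is uniform, for every $x$ we have
\[
\E|x-m(\Phi(x))|^2\le4\int|z|^2K(z)\dd z\lesssim h^2 .
\]
Hence $\E|x-c_{\idx(x)}|^2\lesssim h^2$. By Lemma~\ref{lem:index}, it remains to prove $\E\,\OT_2^2(\idx_\#\mu,\idx_\#\lambda)\lesssim1$.

Write $\mathcal U$ for the uniform law on $[0,1]$. Then
\begin{gather*}
\OT_2(\idx_\#\mu,\idx_\#\lambda)\le2+\delta^{-1}\big(\OT_2(\Phi_\#\mu,\mathcal U)+\OT_2(\Phi_\#\lambda,\mathcal U)\big),\\
\OT_2^2(\Phi_\#\mu,\mathcal U)=\int_0^1(\mu\{\Phi\le u\}-u)^2\dd u .
\end{gather*}
The identity holds because both sides equal $2\iint|u-v|\dd u\dd v$ over the region between the diagonal and the graph of the distribution function. So it suffices to show that
\begin{equation}\label{eq:goal}
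\E\,(\mu\{\Phi\le u\}-u)^2\lesssim\delta^2
\end{equation}
for every $u\in[0,1]$ and every $\mu$ within $\tau$ of $\lambda$, including $\lambda$ itself.

\noindent\textbf{Step 3: Conditional variance.}
Given $(g,Z)$, the masses $\mu(R\cap\{\Phi\le u\})$ are independent. The conditional variance of their sum is therefore at most $\sum_R\mu(R)^2$. The cubes with $\mu(R)\le4^d\delta^2$ contribute at most $4^d\delta^2$.

For any other cube, the $\frac18\mu(R)^{1/d}$-neighborhood of $R$ has volume at most $\mu(R)/2$. In any coupling with $\lambda$, at least half of the mass $\mu(R)$ must travel farther than that. Summing over these cubes gives
\[
\sum\mu(R)^{1+2/d}\lesssim\tau^2=\delta^{1+2/d}.
\]
Since $1+2/d\le2$, monotonicity of the $\ell^q$ norms shows that they also contribute $O(\delta^2)$.

\noindent\textbf{Step 4: Conditional mean.}
By \eqref{eq:kernel},
\[
\E\big[\mu\{\Phi\le u\}-u\mid g,Z\big]=\sum_{k\in\mathcal K}\widehat K(k)\,\beta_k\,e(-k\cdot Z)\int_0^ue(-v\,k\cdot g)\dd v .
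\]
The integral has modulus at most $1/|k\cdot g|$, and the characters of $Z$ are orthogonal. By Lemmas~\ref{lem:dir} and~\ref{lem:fourier}, the mean square of this expression is at most
\[
\sum_{k\in\mathcal K}\beta_k^2\,\E(k\cdot g)^{-2}\lesssim n^{1-d}\mathcal E\lesssim n^{-2d}=\delta^2 .
\]
Together with Step 3, this proves \eqref{eq:goal}.
\end{proof}

\section{Finite Sample Spaces and Regular Pairs}\label{app:cons}

In the random case, take $p=2$ and include the expectation over $\xi$ in all $L^2$ norms. The triangle inequality for $\STP_2$ then holds for $J^{1/2}$ as well.

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
Let $\varrho$ round each point to the center of its grid cube. It moves points by at most $\sqrt d/(2m)\le\tau/8$, and $\varrho_\#\lambda=\lambda_m$.

For the upper bounds, restrict to $\mathcal X_m$ the slicer constructed for radius $2\tau$. If $\OT_p(\mu,\lambda_m)\le\tau$, then both $\mu$ and $\lambda_m$ are within $2\tau$ of $\lambda$. The triangle inequality gives the claim.

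For the lower bounds, let $f$ be a slicer on $\mathcal X_m$. Let $\idx(x)$ be the position of $\varrho(x)$ in the order induced by $f$, and put $\tilde f=\idx+\iota$. Then $\varrho\circ X^{\tilde f}_\mu=X^f_{\varrho_\#\mu}$ for every $\mu$. Apply the lower bound to $\tilde f$ at radius $\tau/2$, and round the resulting measure. The rounded measure lies between $\lambda_m/2$ and $3\lambda_m/2$, and it is within $\tau$ of $\lambda_m$. Rounding changes the error by at most $\tau/4$, which is negligible compared with $\tau^\alpha$ and $r_d(\tau)$ for small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
We use the Fenchel gap, as in the standard stability argument for regular transport maps \cite{gigli}. Put
\[
H(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle .
\]
The Hessian bounds give $\frac1{2b}|y-Tx|^2\le H(x,y)\le\frac1{2a}|y-Tx|^2$. Also, $|x-y|^2-2H(x,y)$ is the sum of a function of $x$ and a function of $y$. For an admissible pair, it follows that
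\begin{equation}\label{eq:gap}
J(\mu_2,\nu_2;f_\xi)-\OT_2^2(\mu_2,\nu_2)=2\,\E\int H\dd\gamma_{f_\xi}-2\min_\gamma\int H\dd\gamma,
\end{equation}
where $\gamma$ ranges over couplings of $\mu_2$ and $\nu_2$. The minimum is nonnegative and at most $\frac1{2a}\OT_2^2(T_\#\mu_2,\nu_2)\lesssim\tau^2$.

Write $\mu_2=\Psi_\#\kappa$ and $\nu_2=(T\circ\Psi)_\#\kappa'$. Both $\kappa$ and $\kappa'$ are within $O(\tau)$ of $\lambda$. Pull the slicer back to $\Omega$ by setting $f_1=f_\xi\circ\Psi$ and $f_2=f_\xi\circ T\circ\Psi$, and put
\[
\Delta(\kappa,\kappa')=\|X^{f_1}_\kappa-X^{f_2}_{\kappa'}\|_{L^2}.
\]
Since $T\circ\Psi$ is bi-Lipschitz, the first term on the right of \eqref{eq:gap} is comparable to $\Delta(\kappa,\kappa')^2$.

For the upper bounds, take for $f_1$ the slicer of Theorem~\ref{thm:det} or~\ref{thm:rand} at radius $C\tau$. It is bounded by a deterministic constant. Let $f_2=f_1+C'$, with $C'$ so large that the two ranges are disjoint. Because $A$ and $A'$ are disjoint, this defines a slicer on $A\cup A'$. Its plan for $(\mu_1,\nu_1)$ is the optimal plan $(\mathrm{id},T)_\#\mu_1$. Moreover,
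\[
\Delta(\kappa,\kappa')\le\|X^{f_1}_\kappa-X^{f_1}_\lambda\|_{L^2}+\|X^{f_1}_{\kappa'}-X^{f_1}_\lambda\|_{L^2},
\]
and the upper bounds follow.

For the lower bounds, apply part 1 of the appropriate theorem to $f_1$ at radius $c\tau$, with $c$ so small that the resulting $\kappa$ gives an admissible pair $(\Psi_\#\kappa,\nu_1)$. We have
\[
\|X^{f_1}_\kappa-X^{f_1}_\lambda\|_{L^2}\le\Delta(\kappa,\lambda)+\Delta(\lambda,\lambda).
\]
So one of the pairs $(\Psi_\#\kappa,\nu_1)$ and $(\mu_1,\nu_1)$ has $\Delta\gtrsim\tau^{d/(d^2+d-1)}$ in the deterministic case, and $\Delta\gtrsim r_d(\tau)$ in the random case. For small $\tau$, the $O(\tau^2)$ term in \eqref{eq:gap} is negligible in both cases.
\end{proof}

\end{document}
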